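# Learning Without Blind Spots: Online Learning with Stationary Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with stochastic feedback graphs, an adversary chooses the losses and a random graph decides which of them the learner sees. Previous work draws the graph independently in each round. We remove this assumption and put no mixing condition in its place. For an arbitrary stationary sequence of graphs, we prove that sublinear regret is possible if and only if no action has a positive probability of being invisible along an entire Bohr set (a quasi-periodic set of rounds). One polynomial-time algorithm has sublinear regret on every ergodic process on which any learner does, even a learner shown all graphs in advance. The algorithm knows nothing about the process and sees only the out-neighborhood of its action.

We also show that the rates $\sqrt T$ and $T^{2/3}$ require only second moments. Suppose the edges of an observable graph with $K$ actions and weak domination number $\delta$ have probability at least $\varepsilon$ and temporal covariance of operator norm at most $S$. The minimax regret is then of order $\sqrt{KST}/\varepsilon+(\delta/\varepsilon)^{1/3}T^{2/3}$, up to logarithmic factors.

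## 1 Introduction

We consider a learner who repeatedly picks one of $K$ actions whose losses were fixed in advance by an adversary. In round $t$, a random directed graph $G_t$ determines the feedback: the learner sees the losses of the out-neighbors of its action. The graph may be empty in most rounds, and its law is unknown.

Feedback graphs were introduced by Mannor and Shamir (2011). For a fixed graph, Alon et al. (2015) showed that the minimax regret grows as $\sqrt T$, $T^{2/3}$ or $T$, according to whether the graph is strongly observable, weakly observable or not observable. Esposito et al. (2022) extended this trichotomy to graphs whose edges appear independently with unknown probabilities. In their model, regret can be made sublinear exactly when every action has a positive probability of being *visible*, that is, of having an in-neighbor.

That analysis needs a fresh, independent graph in every round. Its motivating application is a sensor network whose links depend on conditions such as the weather. Such conditions persist, follow cycles and may have long memory. This paper determines which temporal dependence makes learning impossible.

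A positive probability of being visible is no longer enough. If a link works on alternate rounds, starting from a random parity, an adversary who guesses the parity can hide half of the losses. The same attack applies to quasi-periodic sets of rounds. For $z_1,\dots,z_d$ on the complex unit circle $\mathbb T$ and $\rho>0$, the associated *Bohr set* is
$$B(z_1,\dots,z_d;\rho)=\{t\in\mathbb Z:\ |z_r^t-1|<\rho\text{ for all }r\le d\}.$$
A graph process has a *blind spot* if, for some action and some Bohr set, there is a positive probability that the action is invisible in every round of the set. Our first result is that this is the only obstruction.

**Theorem 1 (Informal).** *Let the sequence of feedback graphs be stationary.*

- *If it has a blind spot, every learner suffers linear regret, even one that is given the law and all the graphs in advance.*
- *If it has no blind spot, sublinear regret is achievable from out-neighborhood feedback. If it is also ergodic, one polynomial-time algorithm achieves this knowing only $K$ and $T$.*

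The criterion can disagree sharply with the amount of feedback available.

**Example 1 (Three schedules).** Let $C\subseteq\mathbb R/\mathbb Z$ be closed. Round $t$ reveals nothing if $x_t\in C$, and reveals every loss otherwise. Let $\theta$ be irrational, and let $\phi,\phi'$ be independent uniform phases.

| Schedule $x_t$ | Outage set $C$ | Regret |
|---|---|---|
| $\phi+\theta t$ | interval of length $0.01$ | $\Omega(T)$ |
| $\phi+\theta t$ | Cantor set of measure $0.99$ | $o(T)$ |
| $\phi+\phi't+\theta t^2$ | interval of length $0.99$ | $\tilde O(\sqrt{KT})$ |

All three schedules have zero entropy. Given the entire past, the probability of feedback is zero or one, so the usual importance weights do not exist.

We obtain the positive part of Theorem 1 by reweighting the observed rounds of a block so that the weights differ from the constant $1$ by a sequence with a small Fourier transform. Stationarity prevents a fixed loss sequence from correlating with such a difference. A duality argument then shows that suitable weights exist unless there is a blind spot.

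No uniform rate holds at this level of generality. Our second result, Theorem 4, gives matching upper and lower bounds under a covariance condition alone. In particular, pairwise independent rounds already give the rates $\sqrt T$ and $T^{2/3}$. The difficulty is that the learner's actions depend on past graphs, which may determine all future graphs, so the estimation errors do not form a martingale. We use a Bayesian analysis in which the *action distributions* form a martingale instead. Second moments then suffice to control the errors.

**Additional related work.** Random graphs that are independent across rounds are also studied by Alon et al. (2017), Kocák et al. (2016) and Ghari and Shen (2021). Bounds for adversarial graph sequences (Alon et al., 2015, 2017) allow dependence, but need every graph to be observable and revealed. Cohen et al. (2016) show that hidden graphs correlated with the losses can make side observations useless, and the lower bound of Theorem 4 adapts their idea. Buyukkalayci et al. (2026) treat Markovian contexts in linear bandits under a mixing assumption. The temporal feedback graphs of Gatmiry and Schneider (2024) and Li and Li (2026) are deterministic graphs on the rounds, which is a different model. The goal of one algorithm that learns whenever learning is possible follows Hanneke (2021).

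Our algorithm keeps the block structure of Esposito et al. (2022) and replaces their estimator. Chen et al. (2020) optimize linear estimators for worst-case data under a given sampling law, and balancing weights are standard in causal inference (Zubizarreta, 2015). Lemma 2 resembles the duality for van der Corput sets (Kamae and Mendès France, 1978). Lemma 3 is the classical argument behind the uniform Wiener–Wintner theorem (Bourgain, 1990). Section 5 uses the information-ratio analysis of Russo and Van Roy (2016) through minimax duality, as in Bubeck et al. (2015) and Lattimore and Szepesvári (2019). It also uses the dyadic decomposition of Rademacher and Menshov.

## 2 Problem Setting

Let $V=[K]$ with $K\ge2$. For a directed graph $G$ on $V$, let $G(e)\in\{0,1\}$ indicate whether edge $e$ is present. A vertex is *strongly observable* if it has a self-loop or an edge from every other vertex. It is *weakly observable* if it has an in-neighbor but is not strongly observable. The graph is *observable* if every vertex has an in-neighbor. Its weak domination number $\delta(G)$ is the least size of a set containing an in-neighbor of each weakly observable vertex. Thus $\delta(G)=0$ when all vertices are strongly observable.

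An oblivious adversary chooses losses $\ell_1,\dots,\ell_T\in[0,1]^K$ and a law $\mathcal G$ for the sequence $(G_t)$. The graphs are drawn from $\mathcal G$, independently of the learner's coins. In round $t$, the learner plays $I_t$ and observes $\{(i,\ell_t(i)):(I_t,i)\in G_t\}$. Its regret is
$$R_T=\max_{k\in V}\mathbb E\sum_{t=1}^T\bigl(\ell_t(I_t)-\ell_t(k)\bigr).$$
The learner knows $K$ and $T$. It has *sublinear regret on $\mathcal G$* if the supremum of $R_T$ over loss sequences is $o(T)$. A *clairvoyant* learner is additionally given $\mathcal G$ and all realized graphs before the first round. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $KT$.

In Sections 3 and 4, $(G_t)_{t\in\mathbb Z}$ is stationary. Its edges may be arbitrarily dependent, within and across rounds.

**Definition 1 (Blind spot).** A stationary binary sequence $(X_t)$ has a blind spot if $\mathbb P(X_t=0\text{ for all }t\in B)>0$ for some Bohr set $B$. The law $\mathcal G$ has a blind spot if, for some action $i$, the sequence $X_t=\mathbb I\{i\text{ is visible in }G_t\}$ has one.

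We use one elementary fact: *finitely many translates of a Bohr set $B$ cover $\mathbb Z$*. To see this, partition $\mathbb T^d$ into finitely many cells of diameter less than $\rho$. Two integers $t$ whose points $(z_1^t,\dots,z_d^t)$ lie in the same cell differ by an element of $B$. In particular, there is $b>0$ such that $|B\cap[1,T]|\ge bT$ for all large $T$.

## 3 Spectral Balancing Approach

This section proves the positive part of Theorem 1. We first bound the regret by a Fourier measure of the quality of the weights. We then show that good weights exist when there is no blind spot. The proofs are in Appendix A.

### 3.1 From Balanced Weights to Regret

A *weighting rule* maps an observation pattern $o\in\{0,1\}^m$ to weights $w=(w_0,\dots,w_{m-1})\ge0$, with $w_s=0$ whenever $o_s=0$.

> **Algorithm 1: BalancedBlocks**
>
> **Input:** horizon $T$, block length $m$, exploration rate $\gamma$, and a weighting rule for each action.
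>
> 1. Draw $U$ uniformly from $\{1,\dots,m\}$. Divide the rounds from $U$ onward into blocks of length $m$. Play arbitrarily outside the complete blocks.
> 2. Start Hedge (exponential weights) with learning rate $\sqrt{8m\ln K/T}$.
> 3. For each block $\{u,\dots,u+m-1\}$:
>    - In each round, with probability $\gamma$ *explore* by playing a uniform action. Otherwise play a draw from Hedge's current distribution.
>    - Set $O_t(i)=1$ if round $t$ explores and reveals $\ell_t(i)$, and $O_t(i)=0$ otherwise.
>    - At the end of the block, apply the rule of each action $i$ to $(O_u(i),\dots,O_{u+m-1}(i))$ to obtain $w$. Give Hedge the loss $\frac1m\sum_s w_s\ell_{u+s}(i)$, clipped to $[0,1]$.

If the exploration coins are drawn for all $t\in\mathbb Z$, then $(O_t(i))_t$ is a stationary sequence that does not depend on $U$ or on the losses. For a finite sequence $h$, write $\hat h(z)=\sum_s h_sz^s$. Let $h=w-\mathbf 1$, where $w$ is the output of the rule of action $i$ on $(O_0(i),\dots,O_{m-1}(i))$. The *imbalance* of the rule is
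$$\beta_i=\frac1m\sup_{z\in\mathbb T}\bigl(\mathbb E|\hat h(z)|^2\bigr)^{1/2}.$$

**Lemma 1.** *For every stationary $\mathcal G$ and every loss sequence, Algorithm 1 satisfies*
$$R_T\le 2m+\gamma T+\sqrt{mT\ln K}+T\sum_{i\in V}\beta_i .$$

### 3.2 Existence of Balanced Weights

Realize a stationary binary sequence $(X_t)$ on $\Omega=\{0,1\}^{\mathbb Z}$ with shift $\sigma$. For $z\in\mathbb T$, let $\Pi_z$ be the orthogonal projection of complex $L^2(\Omega)$ onto the eigenspace $\{f:f\circ\sigma=zf\}$.

**Lemma 2.** *Suppose $(X_t)$ has no blind spot. For every $\kappa>0$ there is a bounded measurable $w:\Omega\to[0,\infty)$, vanishing on $\{X_0=0\}$, such that $\sup_z\|\Pi_z(w-1)\|_2\le\kappa$.*

If no such $w$ exists, a separating functional yields an almost periodic function of time that has negative mean and is nonnegative on visible rounds. The rounds on which it is negative give a blind spot.

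The next lemma passes from eigenspaces to finite blocks.

**Lemma 3.** *Let $h:\Omega\to\mathbb R$ be bounded, with $\sup_z\|\Pi_zh\|_2\le\kappa$, and put $h_t=h\circ\sigma^t$.*

*(a) For all large $m$, $\ \sup_z\mathbb E\bigl|\frac1m\sum_{t=0}^{m-1}h_tz^t\bigr|^2\le4\kappa^2$.*

*(b) If $(X_t)$ is ergodic, then $\limsup_m\sup_z\bigl|\frac1m\sum_{t=0}^{m-1}h_tz^t\bigr|\le2\kappa$ almost surely.*

### 3.3 One Algorithm for All Ergodic Processes

The weights of Lemma 2 depend on the law and on the infinite past and future. The learner does not need to compute them. Their existence shows that an optimization over the observed pattern has a small value.

For $h\in\mathbb R^m$, let $\|h\|_*$ be the largest of $|\mathrm{Re}\,\hat h(z)|$ and $|\mathrm{Im}\,\hat h(z)|$ over the $7m$-th roots of unity. Bernstein's inequality $\sup_{\mathbb T}|\hat h'|\le m\sup_{\mathbb T}|\hat h|$ gives
$$\|h\|_*\le\sup_{z\in\mathbb T}|\hat h(z)|\le3\|h\|_* . \tag{1}$$
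The *Fourier rule* returns weights $w\ge0$, supported on the observed rounds, that minimize $\|w-\mathbf 1\|_*$. Ties are broken in a fixed way. This is a linear program with $O(m)$ variables and constraints.

**Theorem 2.** *Let $\mathcal G$ be stationary with no blind spot.*

*(i) If $\mathcal G$ is ergodic, Algorithm 1 with the Fourier rule, $m=\lceil\sqrt T\rceil$ and $\gamma=T^{-1/8}$ has sublinear regret on $\mathcal G$.*

*(ii) Without ergodicity, Algorithm 1 has sublinear regret on $\mathcal G$ for a choice of inputs that depends on $\mathcal G$.*

We do not know whether a single algorithm also covers all non-ergodic laws without a blind spot.

## 4 Lower Bounds

The following converse completes the proof of Theorem 1. The proofs for this section are in Appendix B.

**Theorem 3.** *If $\mathcal G$ has a blind spot, there is $c>0$ such that, for all large $T$, every clairvoyant learner has $R_T\ge cT$ on some loss sequence.*

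The criterion is easy to check in standard models.

**Corollary 1.** *Sublinear regret is achievable:*

*(i) for a weakly mixing process, if and only if every action is visible with positive probability;*

*(ii) when $G_t$ is a function of the state of a stationary irreducible finite Markov chain, if and only if every action is visible in some state of each cyclic class;*

*(iii) for the schedule $x_t=\phi+\theta t$ of Example 1, if and only if the closed set $C$ contains no interval.*

The $o(T)$ in Theorem 2 cannot be replaced by any fixed rate. Suppose action $i$ is invisible throughout $[1,T]$ with probability $r_T$. Give the other actions loss $1/2$, and give $i$ the constant loss $0$ or $1$. The two regrets sum to at least $r_TT/2$. For stationary aperiodic renewal processes, which are mixing, $r_T$ can tend to zero arbitrarily slowly.

## 5 Rates from Second Moments

A rate therefore needs a quantitative assumption, and a bound on covariances is enough. Fix an observable graph $H$ on $V$. Let $\mathcal P(H,\varepsilon,S)$ be the set of laws of $(G_1,\dots,G_T)$ under which every edge $e$ of $H$ has a time-independent probability $p_e\ge\varepsilon$ and
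$$\operatorname{Var}\Bigl(\sum_{t=1}^Tc_tG_t(e)\Bigr)\le S\sum_{t=1}^Tc_t^2\qquad\text{for all }c\in\mathbb R^T. \tag{2}$$
Stationarity is not required. Edges outside $H$ and the dependence between different edges are unrestricted.

Pairwise independent rounds satisfy (2) with $S=1$, which covers the third schedule of Example 1. A stationary process satisfies (2) whenever $S$ bounds the spectral density of each edge, or bounds $\sum_{|d|<T}|\operatorname{Cov}(G_0(e),G_d(e))|$ for each edge.

**Theorem 4.** *Let $H$ be observable with $\delta=\delta(H)$, and let $0<\varepsilon\le1/2$, $S\ge1$ and $T\ge8KS/\varepsilon^2$. The minimax regret over all laws in $\mathcal P(H,\varepsilon,S)$ and all loss sequences is*
$$\tilde\Theta\left(\frac{\sqrt{KST}}{\varepsilon}+\Bigl(\frac{\delta}{\varepsilon}\Bigr)^{1/3}T^{2/3}\right).$$

The lower bound is proved in Appendix B and the upper bound in Appendix C. The learner is given $H$, $\varepsilon$ and $S$, but not the edge probabilities or the law, and it sees only out-neighborhoods. It is obtained by minimax duality, and we make no claim about its running time.

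The second term is the weakly observable rate of Esposito et al. (2022), so that rate survives the loss of independence. For strongly observable $H$, the order $\sqrt T$ survives as well. The dependence on the independence number does not: the factor $\sqrt K$ is necessary even when $H$ is complete. The laws that force the first term have constant marginals but are not stationary.

## References

N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.

N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.

J. Bourgain. Double recurrence and almost sure convergence. *J. Reine Angew. Math.*, 1990.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

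K. Buyukkalayci, O. Hanna, and C. Fragouli. Mixing makes Markovian contexts cheap for linear bandits. arXiv:2603.12530, 2026.

J. Y. Chen, G. Valiant, and P. Valiant. Worst-case analysis for randomly collected data. *NeurIPS*, 2020.

A. Cohen, T. Hazan, and T. Koren. Online learning with feedback graphs without the graphs. *ICML*, 2016.

E. Esposito, F. Fusco, D. van der Hoeven, and N. Cesa-Bianchi. Learning on the edge: Online learning with stochastic feedback graphs. *NeurIPS*, 2022. arXiv:2210.04229.

D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

K. Gatmiry and J. Schneider. Adversarial online learning with temporal feedback graphs. arXiv:2407.00571, 2024.

P. M. Ghari and Y. Shen. Online learning with uncertain feedback graphs. arXiv:2106.08441, 2021.

S. Hanneke. Learning whenever learning is possible: Universal learning under general stochastic processes. *JMLR*, 2021.

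T. Kamae and M. Mendès France. Van der Corput's difference theorem. *Israel J. Math.*, 1978.

T. Kocák, G. Neu, and M. Valko. Online learning with Erdős–Rényi side-observation graphs. *UAI*, 2016.

T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

S. Li and J. Li. The direction of feedback can determine online learnability. arXiv:2612.33697, 2026.

S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

J. Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. *JASA*, 2015.

## A Missing Proofs from Section 3

### A.1 Proof of Lemma 1

Fix $i$. Put $y_t=\ell_t(i)$ for $t\in[1,T]$ and $y_t=0$ otherwise. Let $h^u$ be the vector $w-\mathbf 1$ obtained from the pattern starting at round $u$. If a block starts at $u$, the estimate of its average loss has error at most $\frac1m|\sum_sh^u_sy_{u+s}|$, since clipping cannot increase the error.

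Each $u\in[1,T-m+1]$ starts a block with probability $1/m$, independently of $(O_t)$. Since $y$ is deterministic and each $h^u$ has the law of $h$, we may replace $h^u$ by $h$ in each expectation. Hence $m$ times the expected sum of the block errors is at most
$$\frac1m\sum_{u=1}^T\mathbb E\Bigl|\sum_sh_sy_{u+s}\Bigr|\le\frac{\sqrt T}{m}\Bigl(\mathbb E\sum_{u\in\mathbb Z}\Bigl(\sum_sh_sy_{u+s}\Bigr)^2\Bigr)^{1/2}=\frac{\sqrt T}{m}\Bigl(\int_{\mathbb T}\mathbb E|\hat h(z)|^2\,|\hat y(z)|^2\,dz\Bigr)^{1/2}\le\beta_iT.$$
Here $dz$ is normalized arc length, and we used Cauchy–Schwarz, Parseval's identity and $\sum_ty_t^2\le T$.

Hedge receives at most $T/m$ loss vectors in $[0,1]^K$, so its regret on them is at most $\sqrt{(T/m)\ln K}$ on every run. Multiplying by $m$ and replacing the estimates by the true averages gives $\sqrt{mT\ln K}+T\sum_i\beta_i$. Exploration adds at most $\gamma T$, and the rounds outside complete blocks add at most $2m$. ∎

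### A.2 Proof of Lemma 2

The eigenspaces are mutually orthogonal and $L^2(\Omega)$ is separable. So there is a sequence of distinct points $z_1,z_2,\dots\in\mathbb T$ containing every eigenvalue.

Let $\mathcal X$ be the Banach space of sequences $(g_r)$, with $g_r$ in the range of $\Pi_{z_r}$ and $\|g_r\|_2\to0$, under the norm $\sup_r\|g_r\|_2$. Its dual consists of the sequences $(f_r)$ in the same eigenspaces, under the norm $\sum_r\|f_r\|_2$. By Bessel's inequality, $(\Pi_{z_r}h)_r\in\mathcal X$ for every $h\in L^2$.

Call $w$ *admissible* if it is bounded, nonnegative and zero on $\{X_0=0\}$. Suppose the lemma fails for some $\kappa$. Then the convex set $\{(\Pi_{z_r}(w-1))_r:w\text{ admissible}\}$ is disjoint from the open ball of radius $\kappa$ in $\mathcal X$. By the Hahn–Banach theorem, there are functions $f_r$ with $f_r\circ\sigma=z_rf_r$ and $\sum_r\|f_r\|_2=1$ such that $f=\mathrm{Re}\sum_rf_r$ satisfies
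$$\mathbb E[(w-1)f]\ge\kappa\qquad\text{for every admissible }w.$$

Taking $w=0$ shows that $\mathbb P(f<0)>0$. Taking $w=n\,\mathbb I\{X_0=1,f<0\}$ and letting $n\to\infty$ shows that $f\ge0$ almost surely on $\{X_0=1\}$. By stationarity, for almost every $\omega$ and all $t$,
$$f(\sigma^t\omega)<0\ \Longrightarrow\ X_t=0. \tag{3}$$

Almost surely, $\sum_r|f_r(\omega)|<\infty$ and $f(\sigma^t\omega)=\mathrm{Re}\sum_rz_r^tf_r(\omega)$ for all $t$. For $t\in B_d:=B(z_1,\dots,z_d;1/d)$, this gives
$$|f(\sigma^t\omega)-f(\omega)|\le\frac1d\sum_r|f_r(\omega)|+2\sum_{r>d}|f_r(\omega)|,$$
and the right side tends to zero as $d\to\infty$.

Thus, for almost every $\omega$ with $f(\omega)<0$, there is $d$ such that $f(\sigma^t\omega)<0$ for all $t\in B_d$. Some fixed $d$ has this property with positive probability. By (3), $B_d$ gives a blind spot, which is a contradiction. ∎

### A.3 Proof of Lemma 3

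(a) By the spectral theorem, there is a finite measure $\nu$ on $\mathbb T$ with $\mathbb E|\sum_tc_th_t|^2=\int|\sum_tc_t\zeta^t|^2d\nu(\zeta)$ for every finite sequence $c$. Its atoms satisfy $\nu(\{z\})=\|\Pi_zh\|_2^2\le\kappa^2$.

By compactness, there is $r>0$ such that $\nu(\{\zeta:|\zeta-z|<r\})\le2\kappa^2$ for every $z$. Since $|\sum_{t=0}^{m-1}(\zeta z)^t|\le\min\{m,2/|\zeta-\bar z|\}$,
$$\mathbb E\Bigl|\frac1m\sum_{t=0}^{m-1}h_tz^t\Bigr|^2\le2\kappa^2+\frac{4\nu(\mathbb T)}{r^2m^2}.$$

(b) Fix a length $n$ for which (a) holds. Averaging over $n$ shifts and applying Cauchy–Schwarz gives
$$\Bigl|\frac1m\sum_{t=0}^{m-1}h_tz^t\Bigr|\le\Bigl(\frac1m\sum_{u=0}^{m-1}\Bigl|\frac1n\sum_{s=0}^{n-1}h_{u+s}z^s\Bigr|^2\Bigr)^{1/2}+\frac{2n\|h\|_\infty}{m}.$$
The expression under the root is a trigonometric polynomial in $z$ of degree less than $n$. By the ergodic theorem, its finitely many coefficients converge almost surely to their expectations. It therefore converges uniformly in $z$ to a function bounded by $4\kappa^2$. ∎

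### A.4 Proof of Theorem 2

(i) By Lemma 1, it suffices to prove that $\beta_i\to0$ for each $i$. Fix $\kappa>0$. Apply Lemma 2 to the visibility sequence of $i$, which is ergodic, and write $w_t=w\circ\sigma^t$.

Given the graphs, the variables $O_t(i)$ are independent. Their means $o_t$ are at least $\gamma/K$ whenever $i$ is visible. Define $w'_t=w_tO_t(i)/o_t$, with $w'_t=0$ when $i$ is invisible. The vector $w'=(w'_0,\dots,w'_{m-1})$ is feasible for the Fourier rule.

Given the graphs, the $w'_t$ are independent, have means $w_t$, and lie in $[0,K\|w\|_\infty/\gamma]$. Hoeffding's inequality and a union bound give
$$\mathbb P\bigl(\|(w'_t-w_t)_{t=0}^{m-1}\|_*>\kappa m\bigr)\le28m\exp\Bigl(-\frac{2\kappa^2m\gamma^2}{K^2\|w\|_\infty^2}\Bigr).$$
This tends to zero because $m\gamma^2\ge T^{1/4}$. Together with Lemma 3(b), it shows that $\|w'-\mathbf 1\|_*\le4\kappa m$ with probability tending to one.

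By (1), the vector $h$ produced by the Fourier rule then satisfies $\sup_z|\hat h(z)|\le12\kappa m$. It always satisfies $\sup_z|\hat h(z)|\le3m$, because zero weights are feasible. Hence $\limsup_T\beta_i\le12\kappa$, and $\kappa$ was arbitrary.

(ii) We first show that, for each Bohr set $B$, action $i$ is almost surely visible at infinitely many times in $B$. Otherwise, for some $n$, it is invisible on $B\setminus[-n,n]$ with probability $p_0>0$. Let $B'$ have the same frequencies as $B$ and half its radius. Then $B'$ is infinite and $B'+B'\subseteq B$, so every finite $F\subseteq B'$ has a translate inside $B\setminus[-n,n]$. By stationarity, $i$ is invisible on $F$ with probability at least $p_0$. Letting $F$ increase to $B'$ gives a blind spot, which is a contradiction.

Now fix constants $\gamma,\kappa\in(0,1)$. Given the graphs, each visible round has $O_t(i)=1$ independently with probability at least $\gamma/K$. So the stationary sequence $(O_t(i))$ has no blind spot, and Lemma 2 gives a function $w$ of this sequence.

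Let $\tilde w=\mathbb E[w\mid O_{-n}(i),\dots,O_n(i)]$, with $n$ large enough that $\|\tilde w-w\|_2\le\kappa$. Then $\tilde w$ is admissible and $\sup_z\|\Pi_z(\tilde w-1)\|_2\le2\kappa$.

Use the rule that gives weight zero to the first and last $n$ rounds of a block, and weight $\tilde w\circ\sigma^t$ to every other round $t$. This rule depends only on the pattern in the block. For $m=\lceil\sqrt T\rceil$, Lemma 3(a) gives $\limsup_T\beta_i\le4\kappa$. Lemma 1 then gives $R_T\le(\gamma+4K\kappa+o(1))T$, uniformly over the losses. Letting $\gamma$ and $\kappa$ decrease sufficiently slowly with $T$ completes the proof. ∎

## B Proofs of Lower Bounds

### B.1 Proof of Theorem 3

Suppose action $i$ is invisible throughout the Bohr set $B$ with probability $p_0>0$. Take $b>0$ such that $|B\cap[1,T]|\ge bT$ for large $T$, and set $\Delta=p_0b/8$.

Every other action always has loss $1/2$. In instance 0, action $i$ always has loss $1/2+\Delta$. Instance 1 is the same except that $\ell_t(i)=0$ for $t\in B$.

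Let $N$ be the expected number of plays of $i$ in instance 0. The regret in that instance is $\Delta N$.

Run the two instances with the same graphs and coins. When $i$ is invisible throughout $B$, the two runs coincide. In instance 1, compare the learner with action $i$. Each round outside $B$ contributes at least $-\Delta$. Each round in $B$ contributes $1/2$ if $i$ is not played, and zero otherwise. So the regret is at least
$$\tfrac12(p_0bT-N)-\Delta T=3\Delta T-N/2 .$$
If $N\ge2\Delta T$, instance 0 has regret at least $2\Delta^2T$. Otherwise instance 1 has regret at least $2\Delta T$. ∎

### B.2 Proof of Corollary 1

(i) An action that is never visible gives a blind spot. Conversely, let $(X_t)$ be a visibility sequence with positive mean, and let $B$ be a Bohr set. The sum $\sum_{t\in B\cap[1,T]}X_t$ has mean $\Omega(T)$. Its variance is at most $T\sum_{|d|<T}|\operatorname{Cov}(X_0,X_d)|$, which is $o(T^2)$ by weak mixing. Chebyshev's inequality rules out a blind spot.

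(ii) Let $d$ be the period. If an action is invisible in an entire cyclic class, the Bohr set $d\mathbb Z$ gives a blind spot. Otherwise, condition on the class at time zero. The visibility indicators then have means bounded away from zero and exponentially decaying covariances, so the argument of (i) applies.

(iii) If $C$ contains an interval, then $B(e^{2\pi\mathrm i\theta};\rho)$ gives a blind spot for small $\rho$. Conversely, suppose a Bohr set $B$ gives a blind spot, and let $F$ be the closure of $\{\theta t\bmod1:t\in B\}$. Then $C$ contains a translate of $F$. Finitely many translates of $B$ cover $\mathbb Z$, so finitely many translates of $F$ cover the circle. Hence $F$ contains an interval. ∎

### B.3 Proof of the Lower Bound in Theorem 4

Suppose first that $\delta>0$. Esposito et al. (2022, Appendix C) prove a lower bound of $\tilde\Omega((\delta/\varepsilon)^{1/3}T^{2/3})$ when each edge of $H$ appears independently in each round with probability $\varepsilon$. It holds for $T\ge\max\{2K/\ln K,2\sqrt2\}/\varepsilon$. That law belongs to $\mathcal P(H,\varepsilon,S)$, which gives the second term.

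For the first term, let $\Delta=\varepsilon^{-1}\sqrt{(K-1)S/(2T)}\le1/4$. Draw an action $A$ uniformly. Draw independent Bernoulli losses, with mean $(1-\Delta)/2$ for $A$ and $1/2$ for the other actions.

Given $(A,\ell)$, define a graph law as follows. Draw a decoy $J\ne A$ uniformly and a uniform sign $\xi$. Then draw independent bits $X_t(i)$ with means
$$\varepsilon\bigl(1+\xi\Delta(1-2\ell_t(i))\,\mathbb I\{i=J\}\bigr).$$
The graph $G_t$ consists of the edges of $H$ that enter the vertices $i$ with $X_t(i)=1$.

For every fixed $(A,\ell)$, each edge of $H$ has probability exactly $\varepsilon$, and
$$\operatorname{Var}\Bigl(\sum_tc_tX_t(i)\Bigr)\le\Bigl(\frac14+\frac{\varepsilon^2\Delta^2T}{K-1}\Bigr)\sum_tc_t^2\le S\sum_tc_t^2 .$$
So the law belongs to $\mathcal P(H,\varepsilon,S)$.

Show the learner all pairs $(X_t(i),X_t(i)\ell_t(i))$ after each round, which can only help it. Given $(A,J,\xi)$, these pairs are independent. When $\xi=1$, both $A$ and $J$ show loss $1$ with probability $\varepsilon(1-\Delta)/2$ and loss $0$ with probability $\varepsilon(1+\Delta)/2$. The law of the feedback is then unchanged by swapping $A$ and $J$, so $\mathbb P(I_t=A\mid\xi=1)\le1/2$.

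Thus $\mathbb P(I_t\ne A)\ge1/4$. Given $A$, the vector $\ell_t$ is independent of $I_t$. The average regret is therefore at least $T\Delta/8\ge\sqrt{KST}/(16\varepsilon)$. ∎

## C Proof of the Upper Bound in Theorem 4

Write $\Lambda=\ln(KT)$ and $\bar R=\sqrt{KST}/\varepsilon+(\delta/\varepsilon)^{1/3}T^{2/3}$. The assumption on $T$ gives $\bar R\le T$.

### C.1 The Bayesian Problem

It suffices to treat binary losses, because the learner can round each observed loss to an independent bit with the same mean. There are then finitely many deterministic learners. By the minimax theorem, it suffices to fix a finitely supported prior on triples $Z=(\mathcal G,\ell,A)$, where $\mathcal G\in\mathcal P(H,\varepsilon,S)$ and $A$ is the comparator, and to find a learner with Bayesian regret $\tilde O(\bar R)$. Given $Z$, the graphs have law $\mathcal G$.

Let $\mathcal F_t$ be the history before round $t$, and let $q_t(i)=\mathbb P(A=i\mid\mathcal F_t)$. The learner draws $I_t$ from $\pi_t=(1-\gamma)q_t+\gamma\psi$, where:

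- if $\delta=0$, then $\gamma=1/T$ and $\psi$ is uniform on $V$;
- otherwise $\gamma=(\delta/(\varepsilon T))^{1/3}\le1/2$, and $\psi$ is the average of the uniform distributions on $V$ and on a smallest weakly dominating set $D$.

Both $q_t$ and $\pi_t$ are martingales, and $\pi_t(j)\ge\max\{q_t(j)/2,\ 1/(2KT)\}$.

For each action $i$, select edges of $H$ entering $i$ as follows. If $i$ has a self-loop, take the *loop* $(i,i)$. If $i$ is strongly observable without a self-loop, take all *cross edges* $(j,i)$ with $j\ne i$. If $i$ is weakly observable, take one *dominating edge* $(j,i)$ with $j\in D$. All sums over edges below range over the selected edges.

For $e=(j,i)$, write $\ell_t(e)=\ell_t(i)$ and define two weights.

| Type of $e$ | $a_t^+(e)$ | $a_t^-(e)$ |
|---|---|---|
| loop or dominating | $q_t(i)$ | $\mathbb I\{A=i\}$ |
| cross | $q_t(i)\,\mathbb I\{A=j\}$ | $q_t(j)\,\mathbb I\{A=i\}$ |

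The sum of $a_t^+-a_t^-$ over the edges entering $i$ is $q_t(i)-\mathbb I\{A=i\}$. So the Bayesian regret is at most
$$\gamma T+\mathbb E\sum_{t,e}\bigl(a_t^+(e)-a_t^-(e)\bigr)\ell_t(e). \tag{4}$$

Each $a\in\{a^+,a^-\}$ has three properties, which follow from the table.

- **(P1)** $a_t\ge0$ and $\sum_ea_t(e)\le1$. Moreover, $a_t$ vanishes outside a set $E_A$ of at most $2K$ edges determined by $A$.
- **(P2)** $\|a_u-a_v\|_2\le\|q_u-q_v\|_2$ for all $u,v$.
- **(P3)** The means $\bar a_t(e)=\mathbb E[a_t(e)\mid\mathcal F_t]$ sum to at most $4\pi_t(j)$ over the loop and cross edges leaving $j$. They sum to at most $1$ over all edges.

### C.2 Estimating the Edge Probabilities

The estimates in this subsection are used only in the analysis. For each action $j$, divide time into *phases*. A new phase starts at round $t$ when the ratio of $\pi_t(j)$ to its value at the start of the current phase leaves $(1/2,2)$.

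**Lemma 4.** *Each action has $O(\Lambda)$ phases in expectation. The sum of $\pi_{t_0}(j)$, over all actions $j$ and all starts $t_0$ of phases of $j$, also has expectation $O(\Lambda)$.*

*Proof.* Sample $\pi_t(j)$ at the successive phase starts and finally at time $T$. By optional stopping, each ratio $x$ of consecutive values has conditional mean one. For every phase except the last, $x\notin(1/2,2)$. The functions $x-1-\ln x$ and $x\ln x-x+1$ are nonnegative, and both exceed $1/7$ outside $(1/2,2)$.

Telescoping $-\ln\pi_t(j)$ therefore bounds the expected number of non-final phases by $7\ln(2KT)$. Telescoping $\pi_t(j)\ln\pi_t(j)$ and summing over $j$ bounds the expected sum of their starting values by $7\ln K$. The final phases contribute at most $2\sum_j\pi_T(j)=2$. ∎

A loop or cross edge $e=(j,i)$ uses the phases of $j$, and we set $\lambda_t(e)=\pi_t(j)/4$. A dominating edge uses the single phase $[1,T]$, and we set $\lambda_t(e)=\gamma/(2\delta)$. In both cases, $\pi_u(j)\ge\lambda_t(e)$ for all $u$ in the phase containing $t$.

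At the start $t_0$ of a phase, put $n_{t_0}(e)=1$ and $\hat p_{t_0}(e)=1$. At a later round $t$ of the phase, let $n=n_t(e)$ be the largest power of two not exceeding $t-t_0$, and put
$$\tilde p_t(e)=\frac1n\sum_{u=t_0}^{t_0+n-1}\frac{\mathbb I\{I_u=j\}G_u(e)}{\pi_u(j)},\qquad\hat p_t(e)=\max\{\varepsilon,\tilde p_t(e)\}.$$
Also let $y_t(e)=\Lambda/(\lambda_t(e)n_t(e))$. All these quantities are $\mathcal F_t$-measurable.

The estimate changes only at the *updates* $t_0,t_0+1,t_0+2,t_0+4,\dots$ of each phase. A phase contains $O(\Lambda)$ updates, and the sum of $1/n_t(e)$ over it is $O(\Lambda)$. Lemma 4 and (P3) therefore give
$$\mathbb E\sum_j\sum_{\text{updates }t\text{ of }j}\pi_t(j)=O(\Lambda^2),\qquad\mathbb E\sum_{t,e}\frac{\bar a_t(e)}{n_t(e)}=O(\Lambda^2),\qquad\mathbb E\sum_{t,e}\bar a_t(e)y_t(e)=O\Bigl(\Lambda^3\Bigl(K+\frac\delta\gamma\Bigr)\Bigr). \tag{5}$$

**Lemma 5.** *There are random variables $M_t(e)$ with $\mathbb E[M_t(e)^2\mid Z]=O(S\Lambda^3)$ such that, with probability at least $1-1/T$, for all $t$ and $e$,*
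$$\frac{|\hat p_t(e)-p_e|}{\hat p_t(e)}=O\left(\sqrt{\frac{y_t(e)}{\varepsilon}}+\frac{y_t(e)}{\varepsilon}+\frac{M_t(e)}{\varepsilon\sqrt{n_t(e)}}\right).$$

*Proof.* At the start of a phase, the left side is at most $1\le y_t(e)$. At other rounds, let $\bar p$ be the average of $G_u(e)$ over the window defining $\tilde p=\tilde p_t(e)$.

Condition on $Z$ and on all the graphs. Fix an edge $e=(j,i)$, an interval $J$ and a number $\lambda\in[1/(16KT),1]$ that is a power of two. Consider the martingale differences
$$\Bigl(\frac{\mathbb I\{I_u=j\}}{\pi_u(j)}-1\Bigr)G_u(e)\,\mathbb I\{\pi_u(j)\ge\lambda\},\qquad u\in J.$$
They are bounded by $1/\lambda$, and their total conditional variance is at most $v=\lambda^{-1}\sum_{u\in J}G_u(e)$. By Freedman's (1975) inequality, their sum has absolute value at most $\sqrt{2vx}+x/\lambda$, except with probability $2e^{-x}$.

Take $x=O(\Lambda)$ and a union bound over $(e,J,\lambda)$. With probability at least $1-1/T$, we obtain $|\tilde p-\bar p|=O(\sqrt{\bar p\,y}+y)$ for all $t$ and $e$, where $y=y_t(e)$. Solving this inequality for $\sqrt{\bar p}$ gives $|\tilde p-\bar p|=O(\sqrt{\tilde p\,y}+y)$.

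Next define
$$M_t(e)^2=\sum_{n=1,2,4,\dots\le T}\ \frac1n\max_J\Bigl(\sum_{u\in J}\bigl(G_u(e)-p_e\bigr)\Bigr)^2,$$
where $J$ ranges over the subintervals of $[t-2n,t)\cap[1,T]$. Each $J$ is a disjoint union of $O(\Lambda)$ dyadic intervals in that range, and all dyadic intervals in the range have total length $O(n\Lambda)$. Cauchy–Schwarz and (2) give $\mathbb E[M_t(e)^2\mid Z]=O(S\Lambda^3)$.

The window defining $\tilde p$ is one of these intervals, so $|\bar p-p_e|\le M_t(e)/\sqrt{n_t(e)}$. Finally, $|\hat p_t(e)-p_e|\le|\tilde p-p_e|$ because $p_e\ge\varepsilon$. Dividing by $\hat p_t(e)=\max\{\varepsilon,\tilde p\}$ gives the claim. ∎

### C.3 Replacing Losses by Weighted Observations

The next lemma takes the place of conditional unbiasedness.

**Lemma 6.** *Let $a\in\{a^+,a^-\}$, and let the numbers $c_t(e)\in[0,1]$ be determined by $Z$. Then*
$$\Bigl|\mathbb E\sum_{t,e}a_t(e)c_t(e)\Bigl(1-\frac{G_t(e)}{\hat p_t(e)}\Bigr)\Bigr|=\tilde O(\bar R).$$

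*Proof.* We split
$$1-\frac{G_t(e)}{\hat p_t(e)}=\frac{\hat p_t(e)-p_e}{\hat p_t(e)}+\frac{p_e-G_t(e)}{\hat p_t(e)}.$$

*First term.* It is at most $1/\varepsilon$ in absolute value, so the failure event of Lemma 5 contributes at most $1/\varepsilon$. By (5) and Cauchy–Schwarz, the two terms of Lemma 5 involving $y_t(e)$ contribute
$$\tilde O\Bigl(\sqrt{T(K+\delta/\gamma)/\varepsilon}+(K+\delta/\gamma)/\varepsilon\Bigr)=\tilde O(\bar R).$$
Since $a_t(e)^2\le a_t(e)$, the term involving $M_t(e)$ contributes at most a constant times
$$\frac1\varepsilon\Bigl(\mathbb E\sum_t\sum_{e\in E_A}M_t(e)^2\Bigr)^{1/2}\Bigl(\mathbb E\sum_{t,e}\frac{\bar a_t(e)}{n_t(e)}\Bigr)^{1/2}=\tilde O\bigl(\sqrt{KST}/\varepsilon\bigr).$$

*Second term.* Its contribution is $\mathbb E\sum_t\langle b_t,x_t\rangle$, where
$$b_t(e)=\frac{a_t(e)}{\hat p_t(e)},\qquad x_t(e)=c_t(e)\bigl(p_e-G_t(e)\bigr)\mathbb I\{e\in E_A\}.$$
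Set $b_t=x_t=0$ for $t>T$. Conditioning on $Z$ and using (2), we have for every deterministic interval $J$
$$\mathbb E\Bigl\|\sum_{t\in J}x_t\Bigr\|_2^2\le2KS|J|. \tag{6}$$

We claim that every deterministic family of disjoint intervals $(u,v]$ satisfies
$$\mathbb E\sum_{(u,v]}\|b_u-b_v\|_2^2=O(\Lambda^2/\varepsilon^2). \tag{7}$$
At most one interval has $u\le T<v$, and it contributes at most $\varepsilon^{-2}$. For $v\le T$, (P2) gives
$$\|b_u-b_v\|_2^2\le\frac2{\varepsilon^2}\Bigl(\|q_u-q_v\|_2^2+\sum_ea_v(e)\,\mathbb I\{e\text{ has an update in }(u,v]\}\Bigr).$$
The terms $\|q_u-q_v\|_2^2$ have total expectation at most $1$, by orthogonality of martingale increments. The dominating edges share $O(\Lambda)$ update times, so they contribute $O(\Lambda)$ to the sums over $e$.

For the other edges leaving $j$, condition on $\mathcal F_v$ and apply (P3). Since $\pi_t(j)$ is a martingale, for $t\le v$ we have
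$$\mathbb E\bigl[\pi_v(j)\,\mathbb I\{t\text{ is an update of }j\}\bigr]=\mathbb E\bigl[\pi_t(j)\,\mathbb I\{t\text{ is an update of }j\}\bigr].$$
The first bound in (5) now proves (7).

Let $N\in(T,2T]$ be a power of two. For a dyadic interval $J\subseteq[1,N]$ with at least two points, let $J^-$ be its left half. Let $u_J$ and $v_J$ be the last points of $J^-$ and $J$. Since $b_N=0$, telescoping along the dyadic intervals containing $t$ gives $b_t=\sum_{J:\,t\in J^-}(b_{u_J}-b_{v_J})$. Hence
$$\sum_t\langle b_t,x_t\rangle=\sum_J\Bigl\langle b_{u_J}-b_{v_J},\ \sum_{t\in J^-}x_t\Bigr\rangle .$$
Dyadic intervals of the same length are disjoint. By Cauchy–Schwarz, (6) and (7), each length contributes $O(\Lambda\sqrt{KST}/\varepsilon)$ in expected absolute value. There are $O(\Lambda)$ lengths, which completes the proof. ∎

### C.4 The Information Bound

Let $Y_t(e)=G_t(e)\ell_t(e)/\hat p_t(e)\in[0,1/\varepsilon]$. By (4) and Lemma 6 with $c_t(e)=\ell_t(e)$, it remains to show that
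$$\mathbb E\sum_{t,e}\bigl(a_t^+(e)-a_t^-(e)\bigr)Y_t(e)=\tilde O(\bar R). \tag{8}$$

Consider the feedback that action $j$ would produce in round $t$. Let $d_t(j,k)$ be the Kullback–Leibler divergence of its law given $\mathcal F_t$ and $A=k$ from its law given $\mathcal F_t$. Define
$$\mathcal I_t=\sum_{j,k}\pi_t(j)q_t(k)d_t(j,k).$$
The chain rule for mutual information gives $\mathbb E\sum_t\mathcal I_t\le\ln K$. For $e=(j,i)$, the variable $Y_t(e)$ is a function of $\mathcal F_t$ and the feedback of $j$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$.

*Loops.* The loop at $i$ contributes $q_t(i)\bigl(\mathbb E_tY_t(e)-\mathbb E_t[Y_t(e)\mid A=i]\bigr)$. By Pinsker's inequality, Cauchy–Schwarz and $\pi_t\ge q_t/2$, the sum over loops is at most
$$\frac1\varepsilon\sum_iq_t(i)\sqrt{d_t(i,i)/2}\le\frac{\sqrt{K\mathcal I_t}}{\varepsilon}.$$

*Cross edges.* The edge $(j,i)$ contributes $q_t(i)q_t(j)\bigl(\mathbb E_t[Y_t(e)\mid A=j]-\mathbb E_t[Y_t(e)\mid A=i]\bigr)$. In the same way, the sum over cross edges is at most
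$$\frac1\varepsilon\sum_{i,j}q_t(i)q_t(j)\Bigl(\sqrt{d_t(j,j)/2}+\sqrt{d_t(j,i)/2}\Bigr)\le\frac{2\sqrt{K\mathcal I_t}}{\varepsilon}.$$
Summing over $t$, loops and cross edges contribute at most $3\sqrt{KT\ln K}/\varepsilon$ to (8).

*Dominating edges.* For distributions $P$ and $Q$, Cauchy–Schwarz and the bound $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$ give
$$|\mathbb E_PY-\mathbb E_QY|\le\sqrt{2(\mathbb E_PY^2+\mathbb E_QY^2)\,\mathrm{KL}(P\|Q)} .$$
So the dominating edge $e=(j,i)$ contributes at most
$$\sqrt{q_t(i)d_t(j,i)}\ \sqrt{2\,\mathbb E_t\bigl[(a_t^+(e)+a_t^-(e))Y_t(e)^2\bigr]} .$$

Since $\pi_t(j)\ge\gamma/(2\delta)$, the squares of the first factors sum, over all rounds and dominating edges, to at most $2\delta\ln K/\gamma$ in expectation. For the second factors, use $Y_t(e)^2\le G_t(e)/(\varepsilon\hat p_t(e))$. Lemma 6 with $c_t(e)=1$, together with (P1) and $\bar R\le T$, shows that their squares sum to $\tilde O(T/\varepsilon)$ in expectation.

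By Cauchy–Schwarz, the dominating edges contribute
$$\tilde O\Bigl(\sqrt{\delta T/(\varepsilon\gamma)}\Bigr)=\tilde O\bigl((\delta/\varepsilon)^{1/3}T^{2/3}\bigr).$$
This proves (8). Since $\gamma T\le\bar R$, the upper bound of Theorem 4 follows. ∎
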